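# A SHORT CONVERGENCE PROOF FOR THE INTERIOR PROXIMAL CUTTING HYPERPLANE METHOD WITH CONTINUOUS MAPPINGS, AND AN UPPER SEMICONTINUOUS COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh and Kim stated that their interior proximal cutting hyperplane method converges to a solution of every solvable multivalued variational inequality on a polyhedron whose mapping is upper semicontinuous, compact valued and generalized monotone. We show that this statement is false, even for a strongly monotone mapping of one variable. We give a short proof under one further assumption, lower semicontinuity, which is automatic for single valued mappings. If the values are instead assumed convex, a variant with null steps converges. With neither addition, no deterministic method based on evaluations of the mapping converges to a solution in all cases.

*Key words and phrases.* Multivalued variational inequalities, generalized monotonicity, interior proximal function, cutting hyperplane, semicontinuity.

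## 1. Introduction

Consider a polyhedron
$$C:=\{x\in\mathbb R^n\mid Ax\le b\},$$
with $A\in\mathbb R^{p\times n}$, $b\in\mathbb R^p$ and $\operatorname{int}C=\{x\mid Ax<b\}\neq\emptyset$, and a mapping $F:C\to2^{\mathbb R^n}$ with nonempty values. The associated multivalued variational inequality (MVI) is:
$$\text{Find } x^*\in C,\ w^*\in F(x^*)\ \text{ with }\ \langle w^*,x-x^*\rangle\ge0\quad\forall x\in C.$$
The set $S$ of its solutions $x^*$ is assumed to be nonempty.

Hyperplane methods for this problem use a linesearch to find a halfspace that contains $S$ but not the current iterate, and then project. For continuous single valued mappings, see Iusem and Svaiter [7], Solodov and Svaiter [11] and Konnov [9]. Fang, Chen and Zheng [5] and Burachik and Díaz Millán [3] treat continuous multivalued mappings. Discontinuous multivalued mappings are known to cause difficulties for such linesearches (see the discussion in [4]). The remedies include enlargements of monotone operators [6] and Konnov's auxiliary inner procedures [8, 9].

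Anh and Kim [1] combined the hyperplane scheme with an interior proximal function. Their main result [1, Theorem 3.5] asserts convergence to a solution whenever $F$ is upper semicontinuous, compact valued and generalized monotone. **That statement is false, so it cannot be proved at its printed strength.** In Example 4.2 every step is well defined and the iterates converge to a point outside $S$. Keeping the three hypotheses of [1], we prove the following.

- If $F$ is also lower semicontinuous, the algorithm of [1] is well defined and converges to a solution. For a given infinite run, lower semicontinuity at one cluster point suffices (Theorem 3.4).
- If instead $F$ has convex values, convergence holds once the linesearch is replaced by null steps (Theorem 4.4).
- With neither addition, no deterministic method that only evaluates $F$ converges to a solution in all cases (Proposition 4.5).

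The proof of Theorem 3.4 is the simplification offered here. The closest argument we know is that of [3, Lemma 3.1 and Theorem 4.10], for a related Euclidean algorithm. From it we take the use of lower semicontinuity and the Cauchy–Schwarz estimate in Lemma 3.3, which replaces the projection computations of [1, Lemmas 3.3 and 3.4]. The Fejér argument is classical [11].

The proofs in [1] and [3] both split into two cases, according to whether the stepsizes tend to zero. Both then pass to the limit in the solution map of the subproblem. We remove these two steps. The first is replaced by the single residual bound (3.6), which adapts the usual estimate of Armijo stepsizes for Lipschitz mappings. The second is avoided by placing the proximal function between two quadratics. Thus we need no gradient of that function, no optimality condition for the subproblem and no continuity of its minimizer, even at the boundary of $C$.

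Section 2 recalls the assumptions and the algorithm. Section 3 contains the convergence proof. Section 4 examines what happens when only upper semicontinuity is assumed.

## 2. Generalized monotonicity and the algorithm

**Definition 2.1.** The mapping $F$ is *generalized monotone* on $C$ if
$$\langle w,x-x^*\rangle\ge0\qquad\forall x^*\in S,\ x\in C,\ w\in F(x).$$
It is *lower semicontinuous* at $x\in C$ if, for each $w\in F(x)$, we have $\operatorname{dist}(w,F(z))\to0$ as $z\to x$ in $C$. It is *upper semicontinuous* at $x$ if every open set containing $F(x)$ contains $F(z)$ for all $z\in C$ near $x$.

Monotone mappings are generalized monotone. The hypotheses of [1, Theorem 3.5] are:

**(A)** $F$ is upper semicontinuous, compact valued and generalized monotone on $C$, and $S\ne\emptyset$.

We use two textbook facts (see [2]). First, an upper semicontinuous compact valued mapping on $C$ has a closed graph and is bounded on bounded sets. Second, the projection onto a closed convex set $K$ satisfies
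$$\|\mathrm{Pr}_K(x)-v\|^2+\|\mathrm{Pr}_K(x)-x\|^2\le\|x-v\|^2\qquad\forall v\in K.\tag{2.1}$$

Write $l_i(x):=b_i-\langle a_i,x\rangle$, where $a_i$ is the $i$th row of $A$. Let $\varphi(t):=t\log t-t+1$ for $t>0$ and $\varphi(0):=1$. For a fixed $\mu\in(0,1)$, the interior proximal function is
$$D(y,x):=\frac12\|y-x\|^2+\mu\sum_{i:\,l_i(x)>0}l_i(x)^2\,\varphi\Big(\frac{l_i(y)}{l_i(x)}\Big),\qquad x,y\in C.$$
The function $D(\cdot,x)$ is continuous and strongly convex on $C$, so the subproblems below have unique minimizers.

In [1] this formula is given for interior points, with the value $+\infty$ when $y\notin\operatorname{int}C$. We use its continuous extension because a projection may put an iterate on the boundary. No step that is defined in [1] is changed: by continuity, a minimizer over $\operatorname{int}C$ is also a minimizer over $C$.

**Algorithm 2.2** (Anh and Kim [1]).

**Step 0.** Fix $x^0\in C$, $0<\sigma<\beta/2$ and $\gamma\in(0,1)$. Put $k:=0$.

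**Step 1.** Let $w^k$ maximize $\langle\cdot,x^k\rangle$ over $F(x^k)$, and put
$$y^k:=\operatorname{argmin}\{\langle w^k,y-x^k\rangle+\beta D(y,x^k)\mid y\in C\},\qquad r^k:=x^k-y^k.$$

**Step 2.** For $m=0,1,\dots$, test the trial point $z=x^k-\gamma^mr^k\in C$. Accept it if
$$\max_{u\in F(z)}\langle u,r^k\rangle\ge\sigma\|r^k\|^2,\tag{2.2}$$
and reject it otherwise. Let $z^k=x^k-\gamma^{m_k}r^k$ be the first accepted point, and let $\bar w^k\in F(z^k)$ attain the maximum.

**Step 3.** Put
$$H_k:=\{x\mid\langle\bar w^k,x-z^k\rangle\le0\},\qquad x^{k+1}:=\mathrm{Pr}_{C\cap H_k}(x^k).\tag{2.3}$$
Increase $k$ by one and return to Step 1.

The proofs below hold for any choice of $w^k\in F(x^k)$. They also cover $r^k=0$, in which case $x^{k+1}=x^k$.

## 3. Convergence of the algorithm

Throughout this section (A) holds, and
$$\kappa:=\frac\beta2-\sigma>0,\qquad L:=\frac12+\mu\|A\|^2.$$
The first lemma contains all that we need about $D$.

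**Lemma 3.1.** *For $x,y\in C$ we have $\frac12\|y-x\|^2\le D(y,x)\le L\|y-x\|^2$. Consequently,*
$$\frac\beta2\|r^k\|^2-\langle w^k,r^k\rangle\le\langle w^k,y-x^k\rangle+\beta L\|y-x^k\|^2\qquad\forall y\in C,\tag{3.1}$$
*and*
$$\langle w^k,r^k\rangle\ge\frac\beta2\|r^k\|^2,\qquad\|r^k\|\le\frac2\beta\|w^k\|.\tag{3.2}$$

*Proof.* From $1-1/t\le\log t\le t-1$ we get $0\le\varphi(t)\le(t-1)^2$, and this also holds at $t=0$. So the sum in $D(y,x)$ lies between $0$ and $\|A(y-x)\|^2$. Comparing the objective values of Step 1 at $y^k$ and at $y$ now gives (3.1). Taking $y=x^k$ and using the Cauchy–Schwarz inequality gives (3.2). □

A rejected trial point yields a bound on the residual.

**Lemma 3.2.** *If $z$ is rejected at iteration $k$, then*
$$0<\kappa\|r^k\|\le\operatorname{dist}(w^k,F(z)).\tag{3.3}$$
*In particular, Step 2 terminates if $F$ is lower semicontinuous at $x^k$.*

*Proof.* Rejection forces $r^k\ne0$. By (3.2) and the failure of (2.2), every $u\in F(z)$ satisfies
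$$\kappa\|r^k\|^2<\langle w^k-u,r^k\rangle\le\|w^k-u\|\,\|r^k\|.$$
This proves (3.3). The trial points tend to $x^k$, so under lower semicontinuity they cannot all satisfy (3.3). □

We state the next lemma for general cuts, so that it can be reused in Section 4.

**Lemma 3.3.** *Let $x^0\in C$ and let $\{x^k\}$ follow (2.3), where $z^k\in C$, $\bar w^k\in F(z^k)$ and, for some $w^k\in F(x^k)$,*
$$\|x^k-z^k\|\le\frac2\beta\|w^k\|,\qquad\langle\bar w^k,x^k-z^k\rangle\ge\sigma\|x^k-z^k\|^2.\tag{3.4}$$
*Then each projection is defined, $\{\|x^k-x^*\|\}$ is nonincreasing for every $x^*\in S$, the sequences $\{x^k\}$ and $\{w^k\}$ are bounded, and $x^k-z^k\to0$.*

*Proof.* Generalized monotonicity gives $S\subseteq C\cap H_k$. So the projection is defined, and by (2.1),
$$\|x^{k+1}-x^*\|^2+\|x^{k+1}-x^k\|^2\le\|x^k-x^*\|^2\qquad\forall x^*\in S.\tag{3.5}$$
Hence $\{x^k\}$ is bounded and $x^{k+1}-x^k\to0$. Since $F$ is bounded on bounded sets, $\{w^k\}$, $\{z^k\}$ and $\{\bar w^k\}$ are bounded in turn. Finally, $x^{k+1}\in H_k$ gives
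$$\sigma\|x^k-z^k\|^2\le\langle\bar w^k,x^k-z^k\rangle\le\langle\bar w^k,x^k-x^{k+1}\rangle\le\|\bar w^k\|\,\|x^k-x^{k+1}\|\to0.\qquad\square$$

**Theorem 3.4** (Convergence theorem). *Assume (A). Every infinite sequence $\{x^k\}$ generated by Algorithm 2.2 is bounded. If $F$ is lower semicontinuous at one of its cluster points $\bar x$, then $\bar x\in S$ and $x^k\to\bar x$.*

*In particular, if $F$ is lower semicontinuous on $C$, then for every $x^0\in C$ the algorithm is well defined and converges to a solution of (MVI).*

*Proof.* Conditions (3.4) follow from (3.2), (2.2) and $\gamma^{m_k}\le1$, so Lemma 3.3 applies. Let $q^k$ be the last point rejected at iteration $k$, with $q^k:=x^k$ if none is rejected. Then $\|q^k-x^k\|\le\gamma^{-1}\|z^k-x^k\|\to0$, and
$$\|r^k\|\le\|x^k-z^k\|+\kappa^{-1}\operatorname{dist}(w^k,F(q^k)).\tag{3.6}$$
Indeed, $r^k=x^k-z^k$ if no point is rejected, and otherwise (3.3) applies.

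Take a subsequence along which $x^k\to\bar x$ and $w^k\to w$. Since the graph of $F$ is closed, $w\in F(\bar x)$. Along this subsequence $q^k\to\bar x$, so lower semicontinuity gives
$$\operatorname{dist}(w^k,F(q^k))\le\|w^k-w\|+\operatorname{dist}(w,F(q^k))\to0.$$
Thus $r^k\to0$ along the subsequence by (3.6), and (3.1) becomes in the limit
$$0\le\langle w,y-\bar x\rangle+\beta L\|y-\bar x\|^2\qquad\forall y\in C.$$
Replace $y$ by $\bar x+s(y-\bar x)$, divide by $s$ and let $s\downarrow0$. This gives $\langle w,y-\bar x\rangle\ge0$ for all $y\in C$, so $\bar x\in S$. By (3.5) the sequence $\{\|x^k-\bar x\|\}$ is nonincreasing. It has a subsequence tending to zero, so $x^k\to\bar x$.

The last assertion follows because Lemma 3.2 makes every linesearch finite. □

## 4. Applications to upper semicontinuous variational inequalities

A single valued upper semicontinuous mapping is continuous. Hence the application made in [1, Section 4] holds with no added assumption.

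**Corollary 4.1.** *If (A) holds and $F$ is single valued, then Algorithm 2.2 is well defined and converges to a solution.*

For multivalued mappings, (A) is not enough.

**Example 4.2** (Counterexample to [1, Theorem 3.5]). Fix any admissible $\beta,\sigma,\gamma,\mu$. Let $C=[0,\infty)$, with $l_1(x)=x$. Put $c_1:=\sigma/2$ and $c_2:=\beta(\frac12+\mu\log2)>\sigma$, and define
$$F(x):=\begin{cases}\{c_1x\},&0\le x<1,\\ [c_1,c_2],&x=1,\\ \{c_2x\},&x>1.\end{cases}$$
This mapping is upper semicontinuous with compact convex values. It is strongly monotone, because $x\mapsto F(x)-c_1x$ is monotone. Since $F(0)=\{0\}$ and all values at $x>0$ are positive, $S=\{0\}$. Thus (A) holds.

Suppose $x^k=x\ge1$. Then $w^k=c_2x$, and the derivative of the objective in Step 1 is
$$c_2x+\beta\big(y-x+\mu x\log(y/x)\big).$$
It vanishes at $y=x/2$, so $y^k=r^k=x/2$. The trial points are $z=\theta_mx$, where $\theta_m:=1-\gamma^m/2\in[\frac12,1)$, and (2.2) reads $\max F(z)\ge\sigma x/2$.

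If $z\ge1$, then $\max F(z)=c_2z>\sigma x/2$. If $z<1$, then $\max F(z)=c_1z<\sigma x/2$. So a trial point is accepted exactly when $z\ge1$. When $x^k>1$, the linesearch is therefore finite, $H_k=(-\infty,z^k]$, and
$$x^{k+1}=z^k=\theta_{m_k}x^k\ge1.$$

Choose $x^0>1$ such that $1/x^0$ is not a finite product of numbers $\theta_m$. This excludes only countably many points, and $x^0=\sqrt2$ will do if $\gamma$ is rational. No iterate then equals $1$. The algorithm thus generates a uniquely determined infinite sequence, which decreases to some $\ell\ge1$.

If $\ell>1$, choose $m$ with $\theta_m\ell\ge1$. Then $m_k\le m$ and $x^{k+1}\le\theta_mx^k$ for all $k$, which is impossible. Hence
$$x^k\to1\notin S.$$
All the points $x^k,y^k,z^k$ are interior, so the boundary convention for $D$ plays no part.

For $x^0=1$ the same computation shows that every trial point is rejected, so [1, Lemma 3.2] fails as well. The proof of that lemma, and the passage from (3.14) to (3.15) in [1], transfer an inequality from nearby values of $F$ to every element of its value at the limit point. That inference uses lower semicontinuity.

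For convex valued mappings the method can be repaired by keeping the rejected values and recomputing the direction. This is the null step idea of nonsmooth optimization [12]. Konnov [8, 9] used inner procedures of this kind for upper semicontinuous variational inequalities. We only adapt the idea to $D$ and to the argument of Section 3.

**Algorithm 4.3.**

**Step 0.** Fix $x^0,\beta,\sigma,\gamma$ as in Algorithm 2.2. Put $t_0:=1$ and $k:=0$.

**Step 1.** Take any $w^k\in F(x^k)$ and put $W:=\{w^k\}$.

**Step 2.** Compute
$$r:=x^k-\operatorname{argmin}\Big\{\max_{w\in W}\langle w,y-x^k\rangle+\beta D(y,x^k)\ \Big|\ y\in C\Big\}.$$
If $\|r\|\le t_k$ (a *reduction*), put $z^k:=x^k$, $\bar w^k:=w^k$, $t_{k+1}:=\gamma t_k$, and go to Step 4.

**Step 3.** Take any $u\in F(x^k-t_kr)$. If $\langle u,r\rangle<\sigma\|r\|^2$ (a *null step*), add $u$ to $W$ and return to Step 2. Otherwise put $z^k:=x^k-t_kr$, $\bar w^k:=u$ and $t_{k+1}:=t_k$.

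**Step 4.** Define $x^{k+1}$ by (2.3), increase $k$ by one and return to Step 1.

We use the following case of the minimax theorem [10]. If $K,Y\subseteq\mathbb R^n$ are nonempty and convex and $K$ is compact, then
$$\max_{u\in K}\inf_{d\in Y}\langle u,d\rangle=\inf_{d\in Y}\max_{u\in K}\langle u,d\rangle.$$

**Theorem 4.4.** *If (A) holds and $F$ has convex values, then Algorithm 4.3 makes finitely many null steps in each iteration, and $\{x^k\}$ converges to a solution of (MVI).*

*Proof.* By minimality and the bounds on $D$, each $r$ computed in Step 2 satisfies
$$\frac\beta2\|r\|^2-\langle w,r\rangle\le\max_{u\in W}\langle u,y-x^k\rangle+\beta L\|y-x^k\|^2\qquad\forall w\in W,\ y\in C.\tag{4.1}$$
Taking $y=x^k$ gives $\langle w,r\rangle\ge\frac\beta2\|r\|^2$ for all $w\in W$. In particular $\|r\|\le2\|w^k\|/\beta$, so throughout iteration $k$,
$$W\subseteq F\big(\{z\in C\mid\|z-x^k\|\le2t_k\|w^k\|/\beta\}\big).\tag{4.2}$$
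As in Lemma 3.2, a vector $u$ added at a null step satisfies $\|u-w\|>\kappa\|r\|>\kappa t_k$ for all earlier $w\in W$. The bounded set in (4.2) cannot contain infinitely many points separated in this way. So each iteration is finite.

Conditions (3.4) hold by construction, so Lemma 3.3 applies and $x^k-z^k\to0$. An iteration without reduction has $\|x^k-z^k\|>t_k^2$ and $t_{k+1}=t_k$. Hence there are infinitely many reductions, and $t_k\to0$.

Choose a subsequence of reduction iterations along which $x^k\to\bar x$. The final residuals $r$ of these iterations tend to zero. Fix $y\in C$, and let $u^k$ attain the maximum in (4.1) for the final set $W$ of iteration $k$. By (4.2) the $u^k$ are bounded, and since the graph of $F$ is closed, their cluster points along the subsequence lie in $F(\bar x)$. Passing to the limit in (4.1), with $w=w^k$, gives
$$0\le\max_{u\in F(\bar x)}\langle u,y-\bar x\rangle+\beta L\|y-\bar x\|^2\qquad\forall y\in C.$$
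The scaling used in Theorem 3.4 removes the quadratic term. The minimax theorem with $K=F(\bar x)$ and $Y=C-\bar x$ then shows that $\bar x\in S$. By (3.5), $x^k\to\bar x$. □

It remains to ask whether some other change of the algorithm would work under (A) alone. By an *evaluation method* we mean a deterministic procedure whose only access to $F$ is to request the set $F(x)$ at points of its choice, finitely many times per iteration.

**Proposition 4.5.** *Let $C=[-1,1]^2$. For every evaluation method and starting point, there is a monotone mapping satisfying (A) for which the method does not converge to a solution.*

*Proof.* Let $I:=\{0\}\times[-1,1]$. Define $G(x):=\{(\operatorname{sign}x_1,0)\}$ for $x\notin I$, and $G(x):=\{(1,0),(-1,0)\}$ for $x\in I$. For $v\in I$, let $F_v$ agree with $G$ except that $F_v(v):=G(v)\cup\{(0,0)\}$.

Each $F_v$ is upper semicontinuous and compact valued. It is monotone because its graph lies in that of the subdifferential of $x\mapsto|x_1|$. The vector $(1,0)$ satisfies the inequality in (MVI) only at points with $x_1=-1$, and $(-1,0)$ only at points with $x_1=1$. Neither vector belongs to $F_v(x)$ at the corresponding points. So the solution set for $F_v$ is $\{v\}$, and (A) holds.

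Run the method on $G$. Whether this run is finite or infinite, it requests values at no more than countably many points. Choose distinct $v,v'\in I$ outside that set. By induction on the requests, the runs on $F_v$ and $F_{v'}$ both coincide with the run on $G$. This common run cannot converge to both $v$ and $v'$. □
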